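# Can Antennas Replace Subcarriers? The Duality Gap of Multi-Carrier MIMO Ad Hoc Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dual methods for power spectrum optimization rest on the fact that many subcarriers make the problem nearly convex. We ask whether many antennas have the same effect. Consider $K$ links, $M\le K$ subcarriers and $n$ antennas per node, with a fixed channel and interference treated as noise. The cross channels are arbitrary. For each link, the $\lceil n/2\rceil$ largest singular values of the direct channels on all subcarriers are assumed to lie within a constant factor of one another. We show that the worst-case ratio of the dual value to the maximum weighted sum rate has order

$$\Gamma=\sqrt{\frac{L}{\ln\left(1+\min\{n,L\}^2/L\right)}},\qquad L=\frac KM .$$

For scaled unitary direct channels and $n=o(\sqrt L)$, the worst-case ratio is $(1+o(1))K/(Mn)$, so antennas and subcarriers are interchangeable. For larger arrays they are not: the worst case never falls below order $\sqrt{L/\ln(1+L)}$.

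When $n\ge\max\{\sqrt L,4\ln K\}$, the order $\Gamma$ is attained with high probability by Rayleigh channels with suitable path losses. We also construct well-conditioned networks with two links and one subcarrier whose duality gap grows linearly in $n$.

# 1 Introduction

## 1.1 Motivation

Liu and Hou [9] study the maximum weighted sum rate (MWSR) problem in multi-carrier MIMO ad hoc networks. They show that its duality gap is zero if the optimal value is concave in the power budgets, and that this *concave perturbation* condition holds in the limit of many subcarriers. The reason is that two power allocations can be mixed by giving each a share of the band.

Their network has $Mn$ signal dimensions, but this argument uses only the factor $M$. It is natural to try the same argument in space, giving each allocation a share of $\mathbb C^n$. If this worked, large arrays would justify dual methods even when subcarriers are scarce. The difficulty is that all channel matrices respect the decomposition into subcarriers, whereas they need not respect any common decomposition of $\mathbb C^n$. In this paper we determine, up to constant factors, how much convexity the antennas provide in the worst case.

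## 1.2 Summary of Main Results

We measure non-convexity by the *duality ratio*, which is the dual value divided by the primal value.

Our first group of results gives the worst-case ratio for $K\ge M$. For networks whose direct channels are $\kappa$-regular (Definition 1), the ratio is at most $10\kappa\Gamma$ (Theorem 1). For all $K\ge M$ and $n$, some $1$-regular network has ratio at least $\Gamma/220$ (Theorem 3). There are three regimes.

| Number of antennas | Order of the worst-case ratio, for fixed $\kappa$ |
|---|---|
| $n\le\sqrt L$ | $K/(Mn)$ |
| $\sqrt L\le n\le L$ | $\sqrt{L/\ln(1+n^2/L)}$ |
| $n\ge L$ | $\sqrt{L/\ln(1+L)}$ |

For scaled unitary direct channels and $n=o(\sqrt L)$, the leading constant is one (Theorem 2). Thus antennas can reduce the ratio from $L$ to roughly $\sqrt L$, and no further. A bounded worst-case ratio requires $M=\Omega(K)$ subcarriers, however large the arrays are.

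Our second group of results shows that the failure requires neither contrived fading nor many links. If $n\ge\max\{\sqrt L,4\ln K\}$, the order $\Gamma$ is attained by Rayleigh networks in which no interference-to-noise ratio exceeds the signal-to-noise ratio (Theorem 4). For suitable two-link, single-carrier networks, the ratio stays bounded away from one for all $n$ (Theorem 5).

## 1.3 Related Work and Paper Organization

The link between concavity and zero duality gap in multi-carrier systems goes back to the time-sharing condition of Yu and Lui [14]. Luo and Zhang [10] obtained a gap of $O(1/\sqrt M)$ for a fixed number of single-antenna links. Estimates based on the Shapley–Folkman lemma [2] were refined and applied to spectrum management by Bi and Tang [3]. Dey and Xu [5] improved such estimates for smooth problems with many blocks. All these results obtain convexity from the number of separable blocks, and they do not determine how the gap depends on $n$. The difference between pure strategies and time sharing under average power constraints is discussed in [7].

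Our proofs build on three earlier ideas.

- Bresler, Cartwright and Tse [4] and Razaviyayn, Lyubeznik and Luo [11] showed by counting dimensions that generic fully connected networks support only $O(n)$ exactly aligned streams. Lemma 4 is a quantitative form of that count, which we need at finite SNR.
- Characteristic classes were used to find alignment solutions in [4] and to generalize Schur triangularization in [1]. Lemma 2 applies this method with each receive filter matched to its beamformer, so that the direct gain is preserved.
- Matrices with no almost reducing subspace were discovered by von Neumann [13]; see also [6]. Lemma 7 is a version of his result.

Section 2 describes the model. Sections 3 and 4 prove the upper and lower bounds, Section 5 treats two links, and Section 6 concludes. The Gaussian matrix estimates are proved in Appendix A.

# 2 Network Model and Problem Formulation

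We write $\|\mathbf A\|$ for the operator norm, $\|\mathbf A\|_F$ for the Frobenius norm, and $\sigma_1(\mathbf A)\ge\sigma_2(\mathbf A)\ge\cdots$ for the singular values. Projections are orthogonal, and $\mathbf P^\perp=\mathbf I-\mathbf P$. A *standard Gaussian matrix* is an $n\times n$ matrix with i.i.d. $\mathcal{CN}(0,1)$ entries.

Let $\mathbf H_{ki}^{(m)}\in\mathbb C^{n\times n}$ be the channel from transmitter $i$ to receiver $k$ on subcarrier $m$, with the path loss included. For input covariances $\mathbf Q_k^{(m)}\succeq0$, the rate of link $k$ on subcarrier $m$ is

$$C_k^{(m)}=\ln\det\Big(\mathbf I+\mathbf H_{kk}^{(m)}\mathbf Q_k^{(m)}\mathbf H_{kk}^{(m)\dagger}(\mathbf R_k^{(m)})^{-1}\Big),\qquad \mathbf R_k^{(m)}=\mathbf I+\sum_{i\ne k}\mathbf H_{ki}^{(m)}\mathbf Q_i^{(m)}\mathbf H_{ki}^{(m)\dagger}.$$

Given weights $w_k>0$, put $F(\mathbf Q)=\sum_{m,k}w_kC_k^{(m)}$ and $p_k(\mathbf Q)=\sum_m\mathrm{Tr}\,\mathbf Q_k^{(m)}$. The MWSR problem and its Lagrangian dual have the values

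$$F^*=\max\{F(\mathbf Q):p_k(\mathbf Q)\le1\ \forall k\},\qquad D^*=\inf_{\mathbf u\ge\mathbf 0}\ \sup_{\mathbf Q}\Big[F(\mathbf Q)+\sum_ku_k\big(1-p_k(\mathbf Q)\big)\Big].$$

The duality ratio is $D^*/F^*\ge1$. If it exceeds one, the concave perturbation condition fails [9, Theorem 1].

The channel is fixed, as in the frequency-splitting argument of [9]. When it is random, we solve the problem for each realization. Averaging the power constraints over a continuous fading law would remove the gap for a reason unrelated to $M$ or $n$ [12].

A *mixed strategy* is a random $\mathbf Q$ that takes finitely many values and satisfies $\mathbb E\,p_k(\mathbf Q)\le1$ for all $k$. Maximizing $\mathbb EF$ over mixed strategies is a convex problem with the same dual function, and $\mathbf Q=\mathbf 0$ is a Slater point. Hence

$$D^*=\sup\{\mathbb EF(\mathbf Q):\mathbf Q\text{ is a mixed strategy}\}.\tag{1}$$

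**Definition 1.** *Let $\kappa\ge1$. A network is $\kappa$-regular if there are $g_1,\dots,g_K>0$ such that*

$$\sigma_1(\mathbf H_{kk}^{(m)})^2\le g_k,\qquad\sigma_{\lceil n/2\rceil}(\mathbf H_{kk}^{(m)})^2\ge g_k/\kappa\qquad\text{for all }k,m.$$

*It is isotropic if every $\mathbf H_{kk}^{(m)}$ is $\sqrt{g_k}$ times a unitary matrix.*

The gains $g_k$, the weights and the cross channels are unrestricted. Some condition of this kind is needed, since otherwise all but one antenna and one subcarrier could be useless.

We use three elementary properties of the rates.

- (P1) Scaling down the covariances of other links does not decrease $C_k^{(m)}$.
- (P2) Multiplying $\mathbf Q_k^{(m)}$ by $t\in(0,1]$ leaves a rate of at least $\max\{tC_k^{(m)},\,C_k^{(m)}-n\ln(1/t)\}$.
- (P3) $C_k^{(m)}\le g_k\mathrm{Tr}\,\mathbf Q_k^{(m)}$.

Property (P1) holds because matrix inversion reverses the semidefinite order. The other two follow by writing the rate as $\sum_{j=1}^n\ln(1+\gamma_j)$, where the $\gamma_j$ are the eigenvalues of $\mathbf R^{-1/2}\mathbf H\mathbf Q\mathbf H^\dagger\mathbf R^{-1/2}$.

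Throughout, $K\ge M$ and

$$L=K/M,\qquad\nu=\min\{n,L\},\qquad\ell=\ln(1+\nu^2/L),\qquad\Gamma=\sqrt{L/\ell}.$$

These quantities satisfy

$$1\le\Gamma\le2L,\qquad \ell/2\le\ln(1+\nu/\Gamma)\le\ell.\tag{2}$$

The first pair of inequalities follows from $1/(2L)\le\ell\le L$. For the second, put $x=\nu^2/L$, so that $\nu/\Gamma=\sqrt{x\ell}\le x$. It remains to check that $(1+\sqrt{x\ell})^2\ge1+x$. This is clear if $\ell\ge1$. If $\ell<1$, then $\ell\ge x/4$, and so $2\sqrt{x\ell}\ge x$.

# 3 Upper Bounds on the Duality Ratio

A mixed strategy gains by letting links transmit in bursts. We reproduce moderate bursts by rounding, and we compensate for large bursts by zero forcing.

## 3.1 Rounding a Mixed Strategy

**Lemma 1.** *In a $\kappa$-regular network, for every $\lambda\ge1$,*

$$D^*\le(\lambda+1)F^*+\sum_kw_k\min\{g_k,n/\lambda\}.$$

*Proof.* Take a mixed strategy $\mathbf Q$. Its expected powers and rates depend only on its marginal on each subcarrier, so we may assume that the subcarriers are independent.

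First, scale every $\mathbf Q_k^{(m)}$ of trace $p>\lambda$ down to trace $\lambda$. By (P1)–(P3), the corresponding rate drops by at most

$$\min\{g_kp,\,n\ln(p/\lambda)\}\le p\min\{g_k,n/\lambda\}.$$

The other rates do not drop. The resulting mixed strategy $\hat{\mathbf Q}$, with rates $\hat C_k^{(m)}$, therefore satisfies

$$\mathbb EF(\hat{\mathbf Q})\ge\mathbb EF(\mathbf Q)-\sum_kw_k\min\{g_k,n/\lambda\}.$$

Next, draw $\hat{\mathbf Q}$ and divide all covariances of link $k$ by $\max\{1,p_k(\hat{\mathbf Q})\}$. The outcome is always feasible. For any $m$, the divisor is at most $\lambda+Y$, where $Y=\sum_{m'\ne m}\mathrm{Tr}\,\hat{\mathbf Q}_k^{(m')}$. The variable $Y$ is independent of $\hat C_k^{(m)}$, and $\mathbb EY\le1$. By (P1), (P2) and Jensen's inequality, the new rate has expectation at least $\mathbb E\hat C_k^{(m)}/(\lambda+1)$. Hence $\mathbb EF(\hat{\mathbf Q})\le(\lambda+1)F^*$, and (1) completes the proof. □

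## 3.2 Zero Forcing Without Loss of Gain

**Lemma 2.** *Let $E_1,\dots,E_d$ be $d$-dimensional subspaces of $\mathbb C^n$, and let $\mathbf B_{ab}$, $a\ne b$, be arbitrary $n\times n$ matrices. There are unit vectors $\mathbf v_a\in E_a$ such that $\mathbf v_a^\dagger\mathbf B_{ab}\mathbf v_b=0$ for all $a\ne b$.*

*Proof.* The product of the projective spaces $\mathbb P(E_a)$ has cohomology ring $\mathbb Z[x_1,\dots,x_d]/(x_1^d,\dots,x_d^d)$. Here $x_a=c_1(\mathcal L_a^*)$, and $\mathcal L_a$ is the tautological line bundle of the $a$-th factor.

The form $\mathbf v_a^\dagger\mathbf B_{ab}\mathbf v_b$ defines a continuous section of $(\overline{\mathcal L_a}\otimes\mathcal L_b)^*$, whose first Chern class is $x_b-x_a$. The direct sum of these bundles has Euler class

$$\prod_{a\ne b}(x_b-x_a)=N\prod_ax_a^{d-1},$$

where $N$ is the constant term of $\prod_{a\ne b}(1-x_a/x_b)$. This term is the average of $\prod_{a<b}|1-x_a/x_b|^2$ over the unit torus, so $N>0$. (By Dyson's identity, $N=d!$.) A vector bundle with nonzero Euler class has no nowhere vanishing section. Thus the forms have a common zero. □

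**Lemma 3.** *Suppose that $\sigma_d(\mathbf H_{kk}^{(m)})^2\ge g_k/\kappa$ for all $k,m$, and let $t=d/L$. Then*

$$F^*\ge\begin{cases}t\sum_kw_k\ln(1+g_k/\kappa),&t\le1,\\[2pt] \frac t2\sum_kw_k\ln\big(1+g_k/(\kappa t)\big),&t>1.\end{cases}$$

*Proof.* Fix a subcarrier and $d$ streams, belonging to links $k_1,\dots,k_d$ that need not be distinct. Let $E_a$ be spanned by the top $d$ right singular vectors of $\mathbf H_{k_ak_a}$. Apply Lemma 2 with $\mathbf B_{ab}=\mathbf H_{k_ak_a}^\dagger\mathbf H_{k_ak_b}$.

Send independent Gaussian symbols with powers $q_a$ along the vectors $\mathbf v_a$. The matched filter $\mathbf H_{k_ak_a}\mathbf v_a$ receives no other stream, and its output has SNR at least $q_ag_{k_a}/\kappa$. The rate of a link is the mutual information between its symbols and its received signal. Since the symbols are independent, this is at least the sum of $\ln(1+q_ag_{k_a}/\kappa)$ over the link's streams.

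We can therefore serve any $Md=tK$ streams without interference. If $t\le1$, give one stream of power one to each of the $tK$ links with the largest $w_k\ln(1+g_k/\kappa)$. If $t>1$, give every link $\lfloor t\rfloor\ge t/2$ streams of power $1/t$. □

## 3.3 The General Bound

**Theorem 1.** *Every $\kappa$-regular network with $K\ge M$ satisfies $D^*/F^*\le10\kappa\Gamma$.*

*Proof.* Apply Lemma 3 with $d=\lceil n/2\rceil$, and use $\ln(1+x/\kappa)\ge\kappa^{-1}\ln(1+x)$. In both cases,

$$F^*\ge\frac{n}{4\kappa L}\sum_kw_k\ln(1+g_k\nu/n).$$

The function $g\mapsto\min\{g,n/\lambda\}/\ln(1+g\nu/n)$ is largest at $g=n/\lambda$. Lemma 1 therefore gives

$$\frac{D^*}{F^*}\le\lambda+1+\frac{4\kappa L}{\lambda\ln(1+\nu/\lambda)}.$$

Take $\lambda=\Gamma$. By (2), the last term is at most $8\kappa L/(\Gamma\ell)=8\kappa\Gamma$. □

## 3.4 The Sharp Constant for Small Arrays

**Theorem 2.** *Let $Mn\le K$. The supremum of $D^*/F^*$ over isotropic networks lies between*

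$$\frac K{Mn}\qquad\text{and}\qquad\frac K{Mn}+3\sqrt{\frac KM}.$$

*Proof.* Lemma 3 with $d=n$ and $\kappa=1$ gives $F^*\ge(n/L)\sum_kw_k\ln(1+g_k)$. For $g,x>0$, we have

$$\frac{\min\{g,x\}}{\ln(1+g)}\le\frac{x}{\ln(1+x)}\le1+\frac x2.$$

Thus Lemma 1 yields $D^*/F^*\le\lambda+1+L/n+L/(2\lambda)$. Taking $\lambda=\sqrt L$ proves the upper bound.

For the lower bound, let $w_k=1$, $\mathbf H_{kk}^{(m)}=\sqrt g\,\mathbf I$, and $\mathbf H_{ki}^{(m)}=\sqrt\eta\,\mathbf I$ for $i\ne k$. Letting one uniformly random link send one stream of power $K$ shows that $D^*\ge\ln(1+Kg)$.

Fix a feasible $\mathbf Q$ and a subcarrier, and let $\eta\to\infty$. Then $\mathbf R_k^{-1}$ tends to the projection onto the orthogonal complement of $\sum_{i\ne k}\mathrm{range}\,\mathbf Q_i$. So $C_k\to0$ whenever $\mathrm{range}\,\mathbf Q_k$ lies in that sum. At most $n$ links fail this condition, because choosing a witnessing vector for each gives a linearly independent set. By (P3), $\lim_\eta F(\mathbf Q)\le Mng$.

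The objective is continuous on a compact feasible set and non-increasing in $\eta$. Hence $\lim_\eta F^*\le Mng$ as well. Letting $g\to0$ finishes the proof. □

**Remark 1.** Lemma 2 is an existence statement. Choosing the beams one at a time imposes $2(a-1)$ linear conditions on $\mathbf v_a$. Linear algebra alone therefore finds $\lceil d/2\rceil$ streams, which suffices for Theorem 1 up to a constant factor.

# 4 Lower Bounds for Arbitrary Array Sizes

We divide the links into classes that have no internal interference but interfere with one another. A mixed strategy serves the classes in turn. We show that a single allocation can do little more on each subcarrier than serve one class and $O(n)$ further streams.

## 4.1 Limits of Approximate Alignment

Put

$$s=8n,\qquad h=1000K^{1/n},\qquad\delta=h^{-3}.$$

A *frame* is a list of $s$ unit vectors in $\mathbb C^n$, each assigned to a link, such that vectors assigned to the same link are orthogonal. Matrices $\mathbf G_{ki}$, $k\ne i$, are *spreading* if

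$$\sum_{a,b=1}^s|\mathbf x_b^\dagger\mathbf G_{k_bi_a}\mathbf v_a|^2\ge\delta s^2\tag{3}$$

for all frames $(k_b,\mathbf x_b)_{b\le s}$ and $(i_a,\mathbf v_a)_{a\le s}$ that have no link in common.

**Lemma 4.** *Independent standard Gaussian matrices are spreading with probability at least $1-2h^{-s^2}$.*

The proof is in Appendix A.

## 4.2 The Sum Rate on One Subcarrier

Fix a subcarrier and a partition of the links into classes. For $i\ne k$, let $\mathbf H_{ki}=\mathbf 0$ if the two links are in the same class, and $\mathbf H_{ki}=\sqrt\eta\,\mathbf G_{ki}$ otherwise. A *stream* is now a pair $a=(k,j)$ with $j\le n$. Its power $q_a$ is the $j$-th largest eigenvalue of $\mathbf Q_k$.

**Lemma 5.** *Suppose that the $\mathbf G_{ki}$ are spreading and that $\|\mathbf H_{kk}\|^2\le g$ for all $k$. For any covariances, there are a class $\mathcal D$ and a set $\mathcal E$ of at most $6s$ streams such that*

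$$\sum_kC_k\le g\sum_{k\in\mathcal D}\mathrm{Tr}\,\mathbf Q_k+\sum_{a\in\mathcal E}\ln(1+gq_a)+\frac{4g}{\eta\delta}.$$

*Proof.* The idea is to split the classes into two groups, each of which jams almost all streams of the other.

For $a=(k,j)$, let $\mathbf v_a$ be the eigenvector of $\mathbf Q_k$ for $q_a$. Let $N_a\ge1$ be the $j$-th smallest eigenvalue of $\mathbf R_k$, with eigenvector $\mathbf x_a$. Both eigenbases are chosen orthonormal.

Horn's inequality [8, Section 3.3] states that $\sum_jf(\sigma_j(\mathbf{AB}))\le\sum_jf(\sigma_j(\mathbf A)\sigma_j(\mathbf B))$ whenever $f(e^t)$ is convex and increasing. Taking $\mathbf A=\mathbf R_k^{-1/2}\mathbf H_{kk}$, $\mathbf B=\mathbf Q_k^{1/2}$ and $f(y)=\ln(1+y^2)$ gives

$$\sum_kC_k\le\sum_a\ln(1+gq_a/N_a).\tag{4}$$

If, for some class, at most $4s$ streams outside it have positive power, the lemma follows from (4). Assume otherwise. For a class $c$ and $\tau>0$, define

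$$\mu_c(\tau)=\sum_{a\in c}\min\{q_a,\tau\},\qquad\mu(\tau)=\sum_c\mu_c(\tau)-\max_c\mu_c(\tau).$$

The continuous function $\mu(\tau)/\tau$ exceeds $4s$ for small $\tau$ and tends to zero as $\tau\to\infty$. Choose $\tau$ with $\mu(\tau)=4s\tau$.

Order the classes by decreasing $\mu_c(\tau)$, and let $\mathcal D$ be the first. Form two groups from the odd and the even positions. In each group, the $\mu_c(\tau)$ sum to at least $\mu(\tau)/2=2s\tau$.

Take any $s$ streams $b$ from one group. For each stream $a$ of the other group, put $z_a=\sum_b|\mathbf x_b^\dagger\mathbf G_{k_bk_a}\mathbf v_a|^2$, where $k_a$ denotes the link of $a$. By (3), fewer than $s$ of these streams have $z_a<\delta s$. Consequently,

$$\sum_bN_b\ge\eta\sum_aq_az_a\ge\eta\delta s\,(2s\tau-s\tau)=\eta\delta s^2\tau.$$

It follows that each group contains fewer than $s$ streams with $N_b<\eta\delta s\tau$. Put these streams in $\mathcal E$. Add the streams outside $\mathcal D$ with $q_a>\tau$, of which there are at most $\mu(\tau)/\tau=4s$.

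The streams outside both $\mathcal D$ and $\mathcal E$ have total power at most $4s\tau$, and each has $N_a\ge\eta\delta s\tau$. They contribute at most $4g/(\eta\delta)$ to (4). For the remaining streams, use $N_a\ge1$. □

## 4.3 A Matching Lower Bound

**Theorem 3.** *For all $K\ge M$ and $n$, there is an isotropic network with equal weights such that $D^*/F^*\ge\Gamma/220$.*

*Proof.* We prove a slightly more general estimate, which Section 4.4 also uses. Let

$$w_k=1,\qquad g=n/\Gamma,\qquad r=\lceil\Gamma M\rceil\le2\Gamma M.$$

Divide the links as evenly as possible into $r$ classes, some possibly empty. By (2), each class has at most $L/\Gamma+1\le3L/\Gamma$ links. On every subcarrier, use cross channels as in Section 4.2 with spreading matrices, which exist by Lemma 4. Let the direct channels be $\kappa$-regular with $g_k=g$.

*The dual value.* Activate one uniformly random class. Each active link uses power $r/M\ge\Gamma$ on every subcarrier, spread evenly over its top $d=\lceil n/2\rceil$ singular directions. Every link has expected total power one. An active link sees no interference, so its rate on each subcarrier is at least

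$$d\ln\Big(1+\frac n{\kappa d}\Big)\ge\frac n2\ln\Big(1+\frac2\kappa\Big)\ge\frac n{2\kappa}.$$

By (1), $D^*\ge KMn/(2\kappa r)\ge Kn/(4\kappa\Gamma)$.

*The primal value.* Sum Lemma 5 over the subcarriers for a feasible $\mathbf Q$. The first terms total at most $Mg\cdot3L/\Gamma=3Kn/\Gamma^2$.

The sets $\mathcal E$ contain at most $S=48Mn$ streams altogether, with total power at most $\min\{K,S\}$. By concavity and (2), they contribute at most

$$S\ln\Big(1+\frac{g\min\{K,S\}}S\Big)\le S\ln\Big(1+\frac\nu\Gamma\Big)\le S\ell=\frac{48Kn}{\Gamma^2}.$$

The last terms total $4Mn/(\Gamma\eta\delta)$. Combining these estimates gives

$$\frac{D^*}{F^*}\ge\frac{\Gamma}{4\kappa}\Big(51+\frac{4\Gamma}{L\eta\delta}\Big)^{-1}.\tag{5}$$

Now take $\mathbf H_{kk}^{(m)}=\sqrt g\,\mathbf I$, $\kappa=1$ and $\eta=\Gamma/(L\delta)$. □

## 4.4 Rayleigh Channels

In the model of [9], $\mathbf H_{ki}^{(m)}=\sqrt{\rho_{ki}}\,\mathbf G_{ki}^{(m)}$ with Gaussian matrices $\mathbf G_{ki}^{(m)}$. We take these to be standard and mutually independent. Here $\rho_{kk}>0$ is the SNR of link $k$, and $\rho_{ki}$, $i\ne k$, is an interference-to-noise ratio. We need the following standard estimate, proved in Appendix A.

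**Lemma 6.** *There is an absolute constant $\kappa_0$ such that, for $n\ge2$, a standard Gaussian matrix $\mathbf G$ satisfies $\sigma_1(\mathbf G)^2\le64n$ and $\sigma_{\lceil n/2\rceil}(\mathbf G)^2\ge64n/\kappa_0$ with probability at least $1-2e^{-n}$.*

**Theorem 4.** *There are absolute constants $c,C>0$ with the following property. Let $K\ge\max\{M,2\}$ and $n\ge\max\{\sqrt L,4\ln K\}$. With probability at least $1-3e^{-n/2}$, both statements below hold.*

1. *$D^*/F^*\le C\Gamma$ for all path losses and weights.*
2. *$D^*/F^*\ge c\Gamma$ for equal weights and a deterministic path loss matrix whose nonzero entries, including the diagonal, all equal $1/(64\Gamma)$.*

*Proof.* Apply Lemma 6 to the $KM$ direct matrices and Lemma 4 to the $M$ subcarriers. The total failure probability is at most

$$2K^2e^{-n}+2Kh^{-s^2}\le3e^{-n/2}.$$

Outside this event, the network is $\kappa_0$-regular with $g_k=64n\rho_{kk}$. Theorem 1 gives the first statement.

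For the second, use the classes of Theorem 3. Set $\rho_{ki}=0$ for distinct links of the same class, and $\rho_{ki}=1/(64\Gamma)$ otherwise. Then $g_k=n/\Gamma$, and (5) applies with $\eta=1/(64\Gamma)$. We have $\Gamma/(L\eta\delta)=64/(\ell\delta)$. This is bounded by an absolute constant, because the assumptions on $n$ give $\ell\ge\ln2$ and $\delta\ge10^{-9}e^{-3/4}$. □

**Remark 2.** In Theorems 3 and 4 the SNR has order $1/\Gamma$ and does not vanish as $n\to\infty$. The constants have not been optimized. These theorems identify the growth rate of the ratio and give no numerical information for small $K/M$.

# 5 Two-Link Networks with a Linear Duality Gap

Section 4 leaves open whether the ratio tends to one with $n$ when there are few links. We show that this can fail already for $K=2$. The construction uses the following lemma, proved in Appendix A.

**Lemma 7.** *There is an absolute constant $\alpha>0$ such that, for every $n$, some $n\times n$ matrix $\mathbf X$ with $\|\mathbf X\|\le1$ satisfies*

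$$\|\mathbf P\mathbf X\mathbf P^\perp\|_F^2+\|\mathbf P^\perp\mathbf X\mathbf P\|_F^2\ge\alpha n$$

*for all projections $\mathbf P$ of rank between $n/4$ and $2n/5$.*

**Theorem 5.** *There are absolute constants $c,C>0$ such that, for every $n$, some network with $K=2$, $M=1$ and $w_1=w_2=1$ satisfies*

$$D^*\ge n\ln2,\qquad F^*\le(\ln2-c)n.$$

*All singular values of its four channel matrices lie in $[c\sqrt n,C\sqrt n]$.*

*Proof.* The idea is that a nearly optimal allocation must give the links nearly complementary subspaces, and that the channel penalizes every such splitting.

The function $\ln2-\frac12-\ln(1+y^2)+\frac{y^2}2$ is positive on $[0,\infty)$ except at $y=1$. There it has a double zero with second derivative one, and it grows quadratically at infinity. Hence some $c_0\in(0,\frac12]$ satisfies

$$\ln(1+y^2)\le\ln2-\tfrac12+\tfrac{y^2}2-c_0(y-1)^2\qquad(y\ge0).\tag{6}$$

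*The network.* Let $\mathbf X$ be given by Lemma 7, and let $\epsilon\le1/10$ be a small absolute constant. Put

$$\beta=c_0/128,\qquad\tau=\epsilon^4,\qquad\eta=\tau^{-2},$$

$$\mathbf T=\mathbf I+\epsilon\mathbf X,\qquad\mathbf Y=\mathbf X\mathbf X^\dagger-\mathbf X^\dagger\mathbf X,\qquad\mathbf B=\mathbf I-\beta\epsilon^2\mathbf Y.$$

Then $\|\mathbf Y\|\le1$, $\mathrm{Tr}\,\mathbf B=n$, and the singular values of $\mathbf T$ lie in $[\frac12,\frac32]$. Define

$$\mathbf H_{11}=\sqrt{n/3}\,\mathbf B^{-1/2},\quad\mathbf H_{22}=\sqrt{2n/3}\,\mathbf I,\quad\mathbf H_{21}=\sqrt\eta\,\mathbf H_{11},\quad\mathbf H_{12}=\sqrt\eta\,\mathbf T\mathbf H_{22}.$$

These matrices satisfy the stated singular value bounds. In terms of $\mathbf S_k=\mathbf H_{kk}\mathbf Q_k\mathbf H_{kk}^\dagger$, the interference matrices and the constraints are

$$\mathbf R_1=\mathbf I+\eta\mathbf T\mathbf S_2\mathbf T^\dagger,\quad\mathbf R_2=\mathbf I+\eta\mathbf S_1,\quad\mathrm{Tr}(\mathbf B\mathbf S_1)\le\frac n3,\quad\mathrm{Tr}\,\mathbf S_2\le\frac{2n}3.$$

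Using $(\mathbf S_1,\mathbf S_2)=(\mathbf I,\mathbf 0)$ with probability $1/3$ and $(\mathbf 0,\mathbf I)$ otherwise gives $D^*\ge n\ln2$.

*Step 1: a bound on the sum rate.* Fix a feasible pair, and note that $\mathrm{Tr}\,\mathbf S_1\le0.34n$. Obtain $\mathbf V_k\succeq0$ by replacing the eigenvalues of $\mathbf S_k$ that are at most $\tau$ by zero, and then taking the square root. Let $\mathbf P$ and $\mathbf E$ project onto the ranges of $\mathbf V_1$ and $\mathbf T\mathbf V_2$, and let $d=\mathrm{rank}\,\mathbf P$.

We have $\mathbf R_1\succeq\mathbf I+\mathbf E/(4\tau)$ and $\mathbf R_2\succeq\mathbf I+\mathbf P/\tau$. Therefore

$$\mathbf R_1^{-1}\preceq\mathbf E^\perp+4\tau\mathbf I,\qquad\mathbf R_2^{-1}\preceq\mathbf P^\perp+\tau\mathbf I.$$

For $\mathbf A,\mathbf A'\succeq0$, we have $\ln\det(\mathbf I+\mathbf A+\mathbf A')\le\ln\det(\mathbf I+\mathbf A)+\mathrm{Tr}\,\mathbf A'$. Use this first to replace $\mathbf S_k$ by $\mathbf V_k^2$, and then to replace $\mathbf R_k^{-1}$ by a projection. The result is

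$$F\le\ln\det(\mathbf I+\mathbf V_1\mathbf E^\perp\mathbf V_1)+\ln\det(\mathbf I+\mathbf V_2\mathbf P^\perp\mathbf V_2)+5\tau n.$$

Let $a_1,\dots,a_d$ and $b_1,\dots,b_{n-d}$ be the largest singular values of $\mathbf E^\perp\mathbf V_1$ and $\mathbf P^\perp\mathbf V_2$, respectively. All other singular values of these matrices vanish. Define $\Delta\ge0$ by

$$\Delta^2=\sum_j(a_j-1)^2+\sum_j(b_j-1)^2+\|\mathbf E\mathbf V_1\|_F^2+\|\mathbf P\mathbf V_2\|_F^2.$$

The power constraints give

$$\sum_ja_j^2+\sum_jb_j^2+\|\mathbf E\mathbf V_1\|_F^2+\|\mathbf P\mathbf V_2\|_F^2\le\mathrm{Tr}(\mathbf S_1+\mathbf S_2)\le n+\beta\epsilon^2\,\mathrm{Tr}(\mathbf Y\mathbf S_1).$$

Applying (6) to the $n$ numbers $a_j,b_j$, we obtain

$$F\le n\ln2-c_0\Delta^2+\tfrac12\beta\epsilon^2\,\mathrm{Tr}(\mathbf Y\mathbf S_1)+5\epsilon^4n.\tag{7}$$

*Step 2: consequences of a small $\Delta$.* Mirsky's inequality states that the Euclidean distance between the singular value vectors of two matrices is at most their Frobenius distance. Apply it to $\mathbf V_1$ and $\mathbf E^\perp\mathbf V_1$. Since $\mathbf V_1\succeq0$ has the same range as $\mathbf P$, this gives

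$$\|\mathbf V_1-\mathbf P\|_F\le2\Delta,\qquad\text{and hence}\qquad\|\mathbf E\mathbf P\|_F\le3\Delta.\tag{8}$$

By polar decomposition, there is a unitary $\mathbf U$ with $\mathbf P^\perp\mathbf V_2\mathbf U=(\mathbf P^\perp\mathbf V_2^2\mathbf P^\perp)^{1/2}$. This matrix has the eigenvalues $b_j$ on the range of $\mathbf P^\perp$ and vanishes on the range of $\mathbf P$. Thus

$$\|\mathbf V_2\mathbf U-\mathbf P^\perp\|_F\le2\Delta.\tag{9}$$

Since $\mathbf E^\perp\mathbf T\mathbf V_2=\mathbf 0$, it follows that $\|\mathbf E^\perp\mathbf T\mathbf P^\perp\|_F\le3\Delta$. Therefore

$$\epsilon\|\mathbf P\mathbf X\mathbf P^\perp\|_F=\|\mathbf P\mathbf T\mathbf P^\perp\|_F\le\tfrac32\|\mathbf P\mathbf E\|_F+\|\mathbf E^\perp\mathbf T\mathbf P^\perp\|_F\le8\Delta.\tag{10}$$

Finally, write $\mathbf V_1^2-\mathbf P=\mathbf V_1(\mathbf V_1-\mathbf P)+(\mathbf V_1-\mathbf P)\mathbf P$. Then (8) and the Cauchy–Schwarz inequality give

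$$\mathrm{Tr}(\mathbf Y\mathbf S_1)\le\mathrm{Tr}(\mathbf Y\mathbf P)+4\sqrt n\,\Delta+\tau n.\tag{11}$$

*Step 3: the penalty.* The definition of $\mathbf Y$ gives

$$\mathrm{Tr}(\mathbf Y\mathbf P)=\|\mathbf P\mathbf X\mathbf P^\perp\|_F^2-\|\mathbf P^\perp\mathbf X\mathbf P\|_F^2.$$

Substitute (11) into (7). By (10), one half of $c_0\Delta^2$ is at least $\beta\epsilon^2\|\mathbf P\mathbf X\mathbf P^\perp\|_F^2$. The other half absorbs the linear term, because $2\beta\epsilon^2\sqrt n\,\Delta-c_0\Delta^2/2\le\epsilon^4n$. We conclude that

$$F\le n\ln2-\tfrac12\beta\epsilon^2\big(\|\mathbf P\mathbf X\mathbf P^\perp\|_F^2+\|\mathbf P^\perp\mathbf X\mathbf P\|_F^2\big)+7\epsilon^4n.\tag{12}$$

Suppose first that $\Delta\le\sqrt n/100$. By (8) and (9),

$$\sqrt d\le(\sqrt{0.34}+0.02)\sqrt n,\qquad\sqrt{n-d}\le(\sqrt{2/3}+0.02)\sqrt n.$$

Hence $n/4\le d\le2n/5$. Lemma 7 and (12) give $F/n\le\ln2-\alpha\beta\epsilon^2/2+7\epsilon^4$.

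If instead $\Delta>\sqrt n/100$, then (7) gives $F/n\le\ln2-10^{-4}c_0+\epsilon^2+5\epsilon^4$.

For a sufficiently small absolute $\epsilon$, both bounds are below $\ln2$ by an absolute constant. □

**Remark 3.** The cross channel alone penalizes only $\mathbf P\mathbf X\mathbf P^\perp$. By Schur triangularization, this block vanishes for some $\mathbf P$ of every rank. The small distortion $\mathbf B$ of the direct channel turns this one-sided penalty into the two-sided penalty in (12).

# 6 Conclusion

We determined, up to constant factors, the worst-case duality ratio of regular multi-carrier MIMO networks with $K\ge M$. Antennas substitute for subcarriers until $n$ reaches about $\sqrt{K/M}$. All further antennas together improve the ratio by only a factor of order $\sqrt{\ln(1+K/M)}$. Large Rayleigh networks with suitable path losses show the same saturation, and constructed two-link networks keep a gap proportional to $n$. We have not determined whether two Rayleigh links have a linear gap, or whether planar path loss laws force a smaller ratio.

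# References

[1] J. An and D. Ž. Đoković. Zero patterns and unitary similarity. arXiv:0807.3580.

[2] J.-P. Aubin and I. Ekeland. Estimates of the duality gap in nonconvex optimization. *Math. Oper. Res.*, 1(3):225–245, 1976.

[3] Y. Bi and A. Tang. Refined Shapley–Folkman lemma and its application in duality gap estimation. arXiv:1610.05416.

[4] G. Bresler, D. Cartwright, and D. Tse. Feasibility of interference alignment for the MIMO interference channel. arXiv:1303.5678.

[5] S. S. Dey and J. Xu. Asymptotically strong dual of smooth nonconvex problems: A smooth Shapley–Folkman perspective. arXiv:2601.19003.

[6] D. A. Herrero and S. J. Szarek. How well can an $n\times n$ matrix be approximated by reducible ones? *Duke Math. J.*, 53:233–248, 1986.

[7] C. Hellings and W. Utschick. Improper signaling versus time-sharing in the two-user Gaussian interference channel with TIN. arXiv:1808.01611.

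[8] R. A. Horn and C. R. Johnson. *Topics in Matrix Analysis*. Cambridge University Press, 1991.

[9] J. Liu and Y. T. Hou. Power spectrum optimization of multi-carrier MIMO ad hoc networks: A dual stochastic approximation approach. Manuscript, Virginia Tech.

[10] Z.-Q. Luo and S. Zhang. Duality gap estimation and polynomial time approximation for optimal spectrum management. *IEEE Trans. Signal Process.*, 57(7):2675–2689, 2009.

[11] M. Razaviyayn, G. Lyubeznik, and Z.-Q. Luo. On the degrees of freedom achievable through interference alignment in a MIMO interference channel. arXiv:1104.0992.

[12] A. Ribeiro and G. B. Giannakis. Separation principles in wireless networking. *IEEE Trans. Inf. Theory*, 56(9):4488–4505, 2010.

[13] J. von Neumann. Approximative properties of matrices of high finite order. *Portugaliae Math.*, 3:1–62, 1942.

[14] W. Yu and R. Lui. Dual methods for nonconvex spectrum optimization of multicarrier systems. *IEEE Trans. Commun.*, 54(7):1310–1322, 2006.

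# A Proofs of Lemmas 4, 6 and 7

We use two standard facts. First, a subset of the unit ball of a normed space of real dimension $p$ contains an $\epsilon$-net of size at most $(1+2/\epsilon)^p$. For $\epsilon\le1$, this is at most $(3/\epsilon)^p$. Second, if $Z_N$ is the squared norm of $N$ independent $\mathcal{CN}(0,1)$ variables, then

$$\Pr(Z_N\ge tN)\le(2e^{-t/2})^N,\qquad\Pr(Z_N\le tN)\le(et)^N.\tag{13}$$

These bounds follow from $\mathbb Ee^{Z_N/2}=2^N$ and $\Pr(Z_N\le z)\le z^N/N!$.

*Proof of Lemma 4.* Fix the assignments of the two frames to disjoint sets of links. There are at most $K^{2s}\le h^{s^2/4}$ choices.

For a list of $s$ vectors with a given assignment, collect the vectors of each link into a matrix. Define the norm of the list as the largest operator norm of these matrices. Lists form a space of real dimension $2ns=s^2/4$, in which frames have norm one.

Let $\Phi(\mathbf x,\mathbf v)$ be the $s\times s$ matrix with entries $\mathbf x_b^\dagger\mathbf G_{k_bi_a}\mathbf v_a$. It is bilinear over $\mathbb R$. For two frames, $\|\Phi\|_F^2$ has the law of $Z_{s^2}$. For two lists of norm at most one, it is stochastically dominated by $Z_{s^2}$, as one sees from the singular value decompositions of the link matrices.

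Take $1/4$-nets of the two unit balls, which give at most $3^{s^2}$ pairs. By (13), $\|\Phi\|_F\le\sqrt h\,s$ for all assignments and all these pairs, except with probability

$$(6h^{1/4}e^{-h/2})^{s^2}\le h^{-s^2}.$$

By bilinearity, we then have $\|\Phi\|_F\le2\sqrt h\,s$ on the product of the unit balls.

Next, take $h^{-2}$-nets of the two sets of frames, which give at most $(\sqrt3\,h)^{s^2}$ pairs. By (13), $\|\Phi\|_F\ge5h^{-3/2}s$ for all assignments and all these pairs, except with probability

$$(25\sqrt3\,e\,h^{-7/4})^{s^2}\le h^{-s^2}.$$

Passing from a net pair to a nearby pair of frames changes $\|\Phi\|_F$ by at most $2h^{-2}\cdot2\sqrt h\,s=4h^{-3/2}s$. Hence $\|\Phi\|_F\ge h^{-3/2}s$ for all frames, which is (3). □

*Proof of Lemma 6.* Apply (13) with $t=16$ on a $1/2$-net of the unit sphere of $\mathbb C^n$. For every $n\ge1$, this gives

$$\Pr(\|\mathbf G\|>8\sqrt n)\le(50e^{-8})^n\le e^{-n}.\tag{14}$$

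Fix a subspace of dimension $\lceil n/2\rceil\le2n/3$ and an $\epsilon$-net of its unit sphere. The probability that some net point has $\|\mathbf G\mathbf v\|\le9\epsilon\sqrt n$ is at most $(3/\epsilon)^{4n/3}(81e\epsilon^2)^n$. For a small absolute $\epsilon$, this is at most $e^{-n}$. Outside both events, $\sigma_{\lceil n/2\rceil}(\mathbf G)\ge\epsilon\sqrt n$. Take $\kappa_0=64/\epsilon^2$. □

*Proof of Lemma 7.* The left side of the claimed inequality equals $\|\mathbf X\mathbf P-\mathbf P\mathbf X\|_F^2$. Let $\mathbf G$ be a standard Gaussian matrix, and fix a rank $d\in[n/4,2n/5]$. For a fixed projection of rank $d$, the variable $\|\mathbf G\mathbf P-\mathbf P\mathbf G\|_F^2$ has the law of $Z_N$, where

$$N=2d(n-d)\ge\max\{6nd/5,\;3n^2/8\}.$$

An operator-norm $\epsilon$-net of the $n\times d$ isometries gives a $2\epsilon$-net of the rank-$d$ projections, of size at most $(3/\epsilon)^{2nd}$. For small $\epsilon$, (13) bounds the probability that some net point has $\|\mathbf G\mathbf P-\mathbf P\mathbf G\|_F\le33\epsilon n$ by

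$$(3/\epsilon)^{2nd}(8000\epsilon^2)^{6nd/5}.$$

For a sufficiently small absolute $\epsilon$, this is at most $4^{-nd}$. The sum over $d$ is at most $1/3$.

By (14), some $\mathbf G$ avoids all these events and has $\|\mathbf G\|\le8\sqrt n$. Moving from a net point to a nearby projection changes the commutator by at most $32\epsilon n$ in Frobenius norm. Thus $\|\mathbf G\mathbf P-\mathbf P\mathbf G\|_F\ge\epsilon n$ for all projections in the stated range. Take $\mathbf X=\mathbf G/(8\sqrt n)$ and $\alpha=\epsilon^2/64$. □
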